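# How Fast Do Principal Direction Trees Shrink Their Cells?

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal direction (PCA) tree cuts each cell at the median along the top eigenvector of its covariance matrix. Verma, Kpotufe and Dasgupta showed that if the cells have effective dimension at most $k$, and outliers are removed by special splits, then the data diameter is halved every $O(k^2)$ levels. We improve this to $O(k\log^2 k)$ for the same tree. If each eigenvector is used for two consecutive levels, so that cells are cut at their quartiles, the bound becomes $O(k)$, which is optimal among all binary trees. Neither result assumes anything about the tails of the data, and for average diameter neither needs outlier splits. The linear rate cannot be obtained one split at a time: the 2-means tree, whose every split is optimal, can need $\Omega(k\log k)$ levels.

## 1 INTRODUCTION

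A *spatial partition tree* organizes a data set in $\mathbb{R}^D$ by cutting it in two and recursing on the pieces. Its usefulness for quantization, regression or near neighbor search depends on how quickly the data within a cell draw together as the depth grows. Each level doubles the number of cells, so the number of levels needed to halve the diameter appears in the exponent of the size of the tree.

Dasgupta and Freund [DF08] showed that for random projection trees this number is controlled by the intrinsic dimension of the data. It is $O(d)$ when the cells have local covariance dimension $d$. Further results on random directions appear in [DK10] and [Vem12].

One expects to do better by choosing the direction from the data. Verma, Kpotufe and Dasgupta [VKD09] studied the *principal direction* (PD) tree, which cuts at the median along the top eigenvector. Their bound involves a parameter $k$ which is, up to a constant factor, the total variance of a cell divided by its largest eigenvalue. This is $O(d)$ and can be far smaller. They proved that in a cell without outliers, one split removes an $\Omega(1/k^2)$ fraction of the variance. With extra splits to handle outliers, this gives $O(k^2)$ levels per halving. They obtained $O(\min\{d,k^2\})$ for the 2-means tree, and $O(k)$ for either tree under a tail condition imposed on every cell. McCartin-Lim, McGregor and Wang [MMW12] extended the $k^2$ rate to approximate eigenvectors. We know of no better published bound in terms of $k$ for general data.

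The fraction $1/k^2$ is the truth for a single median split. We show that splits this poor cannot follow one another for long. We also consider the *quartile* PD tree, which cuts both halves of a cell once more along the same eigenvector before computing new ones. It is as balanced as the median tree and needs eigenvectors only at every other level. Our main result (Proposition 7) is roughly the following.

> Suppose that in every cell the top eigenvalue is at least $1/k$ of the total variance. Then the diameter is halved every $O(k\log^2 k)$ levels of the median PD tree, and every $O(k)$ levels of the quartile PD tree.

The result covers both notions of diameter used in [VKD09], and the ambient dimension plays no role in it.

Both proofs measure progress by something other than variance. For the quartile tree we use $\ln\det(I+S/\theta)$, where $S$ is the covariance matrix of the cell and $\theta$ is a scale. This quantity is the entropy cost in Eldan's decomposition of a measure into pieces of small covariance [Eld20, EM21]. There the pieces are Gaussian reweightings of the measure; here they are cells cut out by hyperplanes. For the median tree we use the fact that the left and right turns of a random data point are fair coin tosses. A point lying far from many of the cuts on its path would let a perceptron [Nov62] predict too many of these tosses. To make this precise we turn a mistake bound into a small family of experts, a device from [BPS09] that also underlies sequential covering numbers [RST15].

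We begin with the notion of dimension and the trees. We then analyze each rule, derive the rates over multiple levels, and give two guarantees that depend only on the covariance of the whole data set. We finish with lower bounds. These show that the quartile rate is optimal, and that the median rate is within a factor $O(\log^2 k)$ of optimal. Whether that factor can be removed for the median tree remains open.

## 2 INTRINSIC DIMENSION

Let $S$ be the covariance matrix of a distribution on $\mathbb{R}^D$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$.

**Definition 1** ([DF08])**.** *The distribution has covariance dimension $(d,\epsilon)$ if $\sum_{i>d}\lambda_i\le\epsilon\operatorname{tr}S$.*

Our arguments need only the following weaker property of the direction being cut.

**Definition 2.** *Let $k\ge1$. A unit vector $v$ is $k$-good for the distribution if $v^\top Sv\ge(\operatorname{tr}S)/k$.*

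The top eigenvector is $k$-good exactly when the *effective rank* $(\operatorname{tr}S)/\lambda_1$ is at most $k$. (If $S=0$, every direction is good.) In [VKD09] the cells are assumed to have covariance dimension $(d,\epsilon)$ for a constant $\epsilon<1$, and the rates are stated in terms of $(\lambda_1+\dots+\lambda_d)/\lambda_1$. The effective rank is then at most $1/(1-\epsilon)$ times this ratio. Their hypothesis therefore implies ours, with the same $k$ up to a constant factor.

Exact eigenvectors are not needed: a direction of variance at least $\lambda_1/2$ costs only a factor of two in $k$.

## 3 SPATIAL PARTITION TREES

Each cell $A$ carries a finitely supported probability distribution $\mu_A$, with covariance matrix $S(A)$. The root $\mathcal X$ carries the empirical distribution of the data.

A *median cut* of $A$ with respect to a function $g$ is a decomposition $\mu_A=\frac12(\mu_{A^-}+\mu_{A^+})$, together with a threshold $m$, such that $g\le m$ on the support of $\mu_{A^-}$ and $g\ge m$ on the support of $\mu_{A^+}$. Mass lying exactly at the threshold may be shared in any way that makes the halves equal. For an even number of equally weighted points, one can sort by $g$ and divide the list in the middle. Section 4.4 shows that rounding to whole points changes only the constants.

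A tree is built by applying the following step recursively. The first branch is optional: it is either enabled throughout the tree, with a fixed parameter $c>4$, or not used at all.

**Procedure** `step`(*cell* $A$)

> **if** distance splits are enabled and $\Delta^2(A)>c\,\Delta_a^2(A)$ **then**
> &emsp;*(distance step)* make a median cut of $A$ with respect to $\|x-\operatorname{mean}(A)\|$
> **else**
> &emsp;*(projection step)* choose a unit vector $v$ and make a median cut of $A$ with respect to $x\cdot v$
> &emsp;**if** the rule is *quartile* **then** make a median cut of each half with respect to the same $x\cdot v$

Without the last line we speak of the *median rule*. The median rule with distance splits, and with $v$ the top eigenvector, is the PD tree analyzed in [VKD09].

A quartile step counts as two levels. Under either rule, the collection $\mathbf A_l$ of cells at level $l$ thus has $2^l$ members, each of mass $\mu(A)=2^{-l}$. We call a step *$k$-good* if it is a distance step or if its direction is $k$-good for $\mu_A$.

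### 3.1 NOTIONS OF DIAMETER

The maximum diameter $\Delta(A)$ is the diameter of the support of $\mu_A$. The average diameter is defined by
$$\Delta_a^2(A)=\mathbb E\|X-X'\|^2=2\operatorname{tr}S(A),$$
where $X,X'$ are independent draws from $\mu_A$. For a collection $\mathbf A$ of cells of total mass one, put
$$\Delta^2(\mathbf A)=\sum_{A\in\mathbf A}\mu(A)\Delta^2(A),\qquad \Delta_a^2(\mathbf A)=\sum_{A\in\mathbf A}\mu(A)\Delta_a^2(A).$$
The quantization error, incurred by replacing each point with the mean of its cell, is $\frac12\Delta_a^2(\mathbf A)$.

## 4 THEORETICAL GUARANTEES

Throughout, $\log$ is to base 2 and $\ln$ is natural. We make no attempt to optimize constants.

Fix a tree and descend it at random. Start at $A_0=\mathcal X$, and let $A_{t+1}$ be uniform among the two or four cells produced by the step at $A_t$. Cells are regarded as nodes of the tree, so $A_t$ determines the path leading to it. Write $S_t=S(A_t)$ and $V_t=\operatorname{tr}S_t$, and let $v_t$ be the direction used at $A_t$, if there is one. The law of total covariance gives
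$$\mathbb E[S_{t+1}\mid A_t]\preceq S_t. \tag{1}$$
In particular $V_t$ and $\sqrt{V_t}$ are supermartingales. The same reasoning applies to each individual cut, so refining a partition never increases the mean of $\Delta_a$. It never increases $\Delta$ either, because supports are nested.

All we need to know about distance steps is the following observation from [DF08].

**Proposition 1.** *If $A$ undergoes a distance step, its inner child satisfies*
$$\Delta(A^-)\le2\Delta_a(A)\le\frac2{\sqrt c}\,\Delta(A).$$

*Proof.* Let $m$ be the threshold. At least half the mass is at distance $m$ or more from the mean, so $m^2\le2\operatorname{tr}S(A)=\Delta_a^2(A)$. The inner child lies in a ball of radius $m$. The second inequality is the condition for taking a distance step. □

### 4.1 THE QUARTILE RULE

Suppose the variance along $v$ comes from two thin, symmetric tails. A median cut gives one tail to each child, and the covariance hardly changes. A second cut produces two inner cells that have no tails. The average variance may still be almost unchanged, but it is now spread unevenly among the cells, and a concave potential detects this. For $\theta>0$ define
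$$\Phi_\theta(S)=\ln\det(I+S/\theta),\qquad\text{so that}\qquad 0\le\Phi_\theta(S)\le(\operatorname{tr}S)/\theta.$$

**Proposition 2.** *Suppose a cell with covariance $S$ undergoes a quartile step along $v$, where $v^\top Sv\ge\theta$. Let $S^{(1)},\dots,S^{(4)}$ be the covariances of the resulting cells. Then*
$$\frac14\sum_{i=1}^4\Phi_\theta(S^{(i)})\le\Phi_\theta(S)-\frac17 .$$
*Consequently, over the entire descent, the expected number of quartile steps with $v_t^\top S_tv_t\ge\theta$ is at most $7\Phi_\theta(S_0)$.*

*Proof.* We first work along $v$. Number the four cells from left to right, and let $q_1\le q_2\le q_3$ be the thresholds. Let $m_i$ and $s_i$ be the mean and variance of $x\cdot v$ in cell $i$. Put
$$s=v^\top Sv,\qquad a=\frac{s_1+s_4}2,\qquad b=\frac{s_2+s_3}2 .$$
The inner cells project into $[q_1,q_2]$ and $[q_2,q_3]$, and $m_1\le q_1\le q_3\le m_4$. Hence
$$2b\le\frac{(q_2-q_1)^2+(q_3-q_2)^2}4\le\frac{(m_4-m_1)^2}4 .$$
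The variance of the four numbers $m_i$ is at least $(m_4-m_1)^2/8$, and so at least $b$. By the law of total variance, $s\ge\frac12(a+b)+b$, that is,
$$a+3b\le2s.$$
Using the AM–GM inequality and then $\theta\le s$,
$$(\theta+a)\cdot3(\theta+b)\le(2\theta+s)^2\le\tfrac94(\theta+s)^2 .$$
Since $\prod_i(\theta+s_i)\le(\theta+a)^2(\theta+b)^2$, we obtain
$$\frac14\sum_{i=1}^4\ln\frac{\theta+s_i}{\theta+s}\le\frac12\ln\frac34<-\frac17. \tag{2}$$

Next we check that the other directions cannot cancel this decrease. Let $G=\theta I+S$ and $N_i=G^{-1/2}(\theta I+S^{(i)})G^{-1/2}$. These matrices are positive definite, and $\frac14\sum_iN_i\preceq I$ by (1). Choose an orthonormal basis $e_1,\dots,e_D$ with $e_1$ parallel to $G^{1/2}v$. Hadamard's inequality gives
$$\Phi_\theta(S^{(i)})-\Phi_\theta(S)=\ln\det N_i\le\sum_{j=1}^D\ln(e_j^\top N_ie_j).$$
Average this over $i$. Each term with $j\ge2$ has average at most zero, by Jensen's inequality. For $j=1$ we have $e_1^\top N_ie_1=(\theta+s_i)/(\theta+s)$, and (2) applies. This proves the first claim.

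The function $\Phi_\theta$ is concave and increasing in the semidefinite order. By (1), no step of any kind increases it in conditional expectation. Summing the decreases and using $\Phi_\theta\ge0$ proves the second claim. □

This already gives a guarantee for trees of variable depth, with no hypothesis on the data.

**Proposition 3.** *Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $S(\mathcal X)$, and let $\theta>0$. Build a quartile tree using top eigenvectors and no distance splits, and stop at any cell whose top eigenvalue is at most $\theta$. Then*
$$\text{mean leaf depth}\le14\sum_i\ln(1+\lambda_i/\theta),\qquad\text{quantization error}\le\sum_i\min\{\lambda_i,\theta\},$$
*where leaves are weighted by their mass.*

*Proof.* The depth bound is Proposition 2, with two levels per step. In particular, the descent stops at an almost surely finite time $\tau$. Let $P$ project onto the eigenvectors of $S_0$ whose eigenvalues exceed $\theta$. Then
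$$V_\tau\le\theta\operatorname{rank}P+\operatorname{tr}((I-P)S_\tau).$$
By (1), $\operatorname{tr}((I-P)S_t)$ is a nonnegative supermartingale, and it starts at $\sum_{\lambda_i\le\theta}\lambda_i$. Optional stopping finishes the proof. □

The error bound is exactly the reverse water-filling distortion, at level $\theta$, of a Gaussian with the same covariance [CT06]. If the whole data set has covariance dimension $(d,\epsilon)$, take $\theta=\epsilon V_0/d$. The error is then at most $2\epsilon V_0$, at mean depth at most $14d\,(1+\ln(1+1/\epsilon))$.

### 4.2 THE MEDIAN RULE

A median cut may leave $\Phi_\theta$ essentially unchanged, so we need a different argument. The next statement says that, on average over random paths, no point that follows the path can be far from many of its cuts. Put
$$\Lambda(T)=1+4\ln T\cdot\log(4T+2).$$

**Proposition 4.** *Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Let $u_1,\dots,u_T$ be vectors of Euclidean norm at most one, where $u_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. Define*
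$$K=\{y:\sigma_t\,(u_t\cdot y)\ge0\text{ for all }t\},\qquad M=\sup_{y\in K,\ \|y\|\le1}\ \sum_{t=1}^T(u_t\cdot y)^2 .$$
*Then $\mathbb EM\le\Lambda(T)$.*

*Proof.* Let $n(r)$ be the maximum, over $y\in K$ with $\|y\|\le1$, of the number of indices $t$ with $|u_t\cdot y|>r$. We first bound $\mathbb E\,n(2\gamma)$ for a fixed $\gamma\in(0,1]$.

Let $N=\lfloor\gamma^{-2}\rfloor$, and let $\mathcal B$ be the set of sequences in $\{-1,0,1\}^T$ with at most $N$ nonzero entries. Then $|\mathcal B|\le(2T+1)^N$. Each $b\in\mathcal B$ defines a strategy for betting on the signs:
$$w_t=\gamma\sum_{s<t}b_su_s,\qquad g_t=\begin{cases}\operatorname{sign}(u_t\cdot w_t)&\text{if }b_t=0\text{ and }|u_t\cdot w_t|>\gamma,\\0&\text{otherwise.}\end{cases}$$
Its final wealth is $Z_b=\prod_t(1+\sigma_tg_t)\ge0$. For fixed $b$, the bet $g_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$, so $\mathbb EZ_b=1$.

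Now fix the signs and a point $y\in K$ with $\|y\|\le1$. Define a sequence $b$ recursively: let $b_t=\operatorname{sign}(u_t\cdot(y-w_t))$ if $|u_t\cdot(y-w_t)|>\gamma$, and let $b_t=0$ otherwise. Whenever $b_t\ne0$,
$$\|y-w_{t+1}\|^2\le\|y-w_t\|^2-2\gamma^2+\gamma^2 .$$
Since $\|y-w_1\|^2\le1$, this happens at most $N$ times. Thus $b\in\mathcal B$.

This strategy never loses. Indeed, if $g_t\ne0$ then $|u_t\cdot y-u_t\cdot w_t|\le\gamma<|u_t\cdot w_t|$. So $u_t\cdot y$ is nonzero and has sign $g_t$, and $y\in K$ forces $\sigma_t=g_t$. Moreover, the strategy bets at every $t$ with $b_t=0$ and $|u_t\cdot y|>2\gamma$. The number of indices with $|u_t\cdot y|>2\gamma$ is therefore at most $N+\log Z_b$. It follows that
$$n(2\gamma)\le N+\log\sum_{b\in\mathcal B}Z_b .$$
By Jensen's inequality, $\mathbb E\,n(2\gamma)\le N+\log|\mathcal B|\le\gamma^{-2}\log(4T+2)$.

Finally, $M\le\int_0^12r\,n(r)\,dr$. We use $n(r)\le T$ for $r\le T^{-1/2}$, and the bound just proved for larger $r$:
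$$\mathbb EM\le1+\int_{T^{-1/2}}^1\frac{8\log(4T+2)}r\,dr=\Lambda(T).\qquad\square$$

We now apply this to the tree. Place the origin at the mean of the root, and let $Q_t$ be the mean of $\|x\|^2$ under $\mu_{A_t}$. Under either rule, $Q_t$ is a martingale with $Q_0=V_0$ and $Q_t\ge V_t$.

**Proposition 5.** *Consider the median rule, with or without distance splits. Let $R\ge V_0>0$, and let $\rho$ be the first time that $Q_t>R$. For every $T\ge1$,*
$$\mathbb E\sum_{t<\min\{T,\rho\}}v_t^\top S_tv_t\le8R\,\Lambda(T),$$
*where the sum is over projection steps.*

*Proof.* Let $\sigma_{t+1}=\pm1$ according as $A_{t+1}=A_t^\pm$. These signs are independent and uniform.

Suppose $t<\rho$ and $A_t$ undergoes a projection step, with threshold $m_t$. At least half of its mass has $|x\cdot v_t|\ge|m_t|$, so $m_t^2\le2Q_t\le2R$. Hence
$$u_{t+1}=\frac1{\sqrt2}\Big(v_t,\,-\frac{m_t}{\sqrt{2R}}\Big)\in\mathbb R^{D+1}$$
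has norm at most one. For all other $t$ set $u_{t+1}=0$. Define $K$ and $M$ from $u_1,\dots,u_T$ as in Proposition 4.

Given the path, draw $X$ from $\mu_{A_T}$ and put $Y=(X,\sqrt{2R})$. The point $X$ lies on the chosen side of every cut on the path, so $Y\in K$. Therefore
$$\sum_{t<T}(u_{t+1}\cdot Y)^2\le M\|Y\|^2. \tag{3}$$

The distribution of a cell is the average of those of its children. Conditionally on $A_t$, the point $X$ thus has distribution $\mu_{A_t}$. At a projection step with $t<\rho$ this gives
$$\mathbb E[(u_{t+1}\cdot Y)^2\mid A_t]=\tfrac12\,\mathbb E[(X\cdot v_t-m_t)^2\mid A_t]\ge\tfrac12v_t^\top S_tv_t .$$

For the right side of (3), let $\rho'=\min\{T,\rho\}$. The variable $M$ is determined by $A_{\rho'}$, since $u_{t+1}=0$ for $t\ge\rho$. A median cut at most doubles $Q_t$, so $Q_{\rho'}\le2R$. Hence
$$\mathbb E[\|Y\|^2\mid A_{\rho'}]=Q_{\rho'}+2R\le4R.$$
Take expectations in (3) and apply Proposition 4. □

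### 4.3 DIAMETER DECREASE OVER MULTIPLE LEVELS

From now on, let
$$\kappa=\begin{cases}k&\text{for the quartile rule,}\\k\log^2(2k)&\text{for the median rule.}\end{cases}$$
Constants are absolute when distance splits are disabled, and depend only on $c$ when they are enabled.

The expectation of $V_t$ can stay nearly constant for a long time, for instance while a distant outlier is being isolated. We therefore follow $\sqrt{V_t}$, whose expectation falls when the variance concentrates in a few cells. Let $\mathcal G_t$ be the event that the steps at $A_0,\dots,A_{t-1}$ are all $k$-good.

**Proposition 6.** *There is a constant $C_0\ge3$ such that, with $T=\lceil C_0\kappa\rceil$, every tree built by `step` satisfies, for all $t\ge0$,*
$$\mathbb E\big[\Delta_a(A_t)\,\mathbb 1_{\mathcal G_t}\big]\le2^{-\lfloor t/T\rfloor}\Delta_a(\mathcal X).$$

*Proof.* It suffices to prove that
$$\mathbb E\big[\sqrt{V_T}\,\mathbb 1_{\mathcal G_T}\big]\le\tfrac12\sqrt{V_0}. \tag{4}$$
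Indeed, (4) can then be applied to the subtrees rooted at $A_T,A_{2T},\dots$, and $\sqrt{V_t}\,\mathbb 1_{\mathcal G_t}$ is a supermartingale, which covers the times in between.

We may assume $V_0>0$. Let $\tau$ be the first time $t$ at which one of the following holds:

- $V_t<V_0/64$;
- $Q_t>64V_0$;
- the step at $A_t$ is not $k$-good.

We bound the expected number of steps of each kind before time $\tau'=\min\{\tau,T\}$.

*Distance steps.* Call a distance step inward if the descent moves to the inner child. By Proposition 1, the first inward step before $\tau$ leaves $\Delta^2\le8\cdot64V_0$, and each later one multiplies $\Delta^2$ by at most $4/c$. On the other hand, $\Delta^2(A_t)\ge2V_t\ge V_0/32$ for all $t<\tau$. So there are at most $J=2+14/\log(c/4)$ inward steps before $\tau$. Each distance step is inward with conditional probability $\frac12$, so the expected number of distance steps before $\tau$ is at most $2J$. If distance splits are disabled, take $J=0$.

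*Projection steps.* Each projection step before $\tau$ has $v_t^\top S_tv_t\ge\theta$, where $\theta=V_0/(64k)$. Under the quartile rule, Proposition 2 bounds their expected number by $7V_0/\theta=448k$. Under the median rule, Proposition 5 with $R=64V_0$ bounds their expected number before $\tau'$ by $8R\Lambda(T)/\theta=2^{15}k\Lambda(T)$.

Thus $\mathbb E\tau'$ is at most $2J+448k$ for the quartile rule, and at most $2J+2^{15}k\Lambda(T)$ for the median rule. For $T=\lceil C_0\kappa\rceil$ we have $\Lambda(T)=O(\log^2C_0\cdot\log^2(2k))$. A large enough $C_0$ therefore gives, in both cases,
$$\Pr(\tau\ge T)\le\frac{\mathbb E\tau'}T\le\frac1{16}.$$

If $\tau<T$ and the step at $A_\tau$ is not $k$-good, then $\mathcal G_T$ fails. In all other cases we use $\mathbb E[\sqrt{V_T}\mid A_{\tau'}]\le\sqrt{V_{\tau'}}$. These cases are covered by three events.

(a) On $\{V_{\tau'}<V_0/64\}$, the contribution to (4) is at most $\sqrt{V_0}/8$.

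(b) On $\{Q_{\tau'}>64V_0\}$ we have $\sqrt{V_{\tau'}}\le\sqrt{Q_{\tau'}}\le Q_{\tau'}/(8\sqrt{V_0})$. Since $\mathbb EQ_{\tau'}=V_0$, the contribution is at most $\sqrt{V_0}/8$.

(c) On $\{\tau\ge T\}$, the Cauchy–Schwarz inequality bounds the contribution by $\sqrt{\Pr(\tau\ge T)\,\mathbb EV_{\tau'}}\le\sqrt{V_0}/4$.

Adding these proves (4). □

**Proposition 7** (Main result)**.** *Suppose that every step begun at a level less than $l$ is $k$-good. Let $\kappa=k$ for the quartile rule and $\kappa=k\log^2(2k)$ for the median rule. There is a constant $C$ such that, with or without distance splits,*
$$\sum_{A\in\mathbf A_l}\mu(A)\Delta_a(A)\le2^{-\lfloor l/(C\kappa)\rfloor}\,\Delta_a(\mathcal X), \tag{5}$$
$$\Delta_a^2(\mathbf A_l)\le2^{-\lfloor l/(C\kappa)\rfloor}\,\Delta^2(\mathcal X). \tag{6}$$
*If distance splits are enabled, then also*
$$\Delta^2(\mathbf A_l)\le2^{-\lfloor l/(C\kappa)\rfloor}\,\Delta^2(\mathcal X). \tag{7}$$

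*Proof.* Let $r=\lfloor l/2\rfloor$. The first $r$ steps of any descent are complete by level $l$. So $\mathcal G_r$ always holds, and $\mathbf A_l$ refines the partition formed by the possible cells $A_r$. Proposition 6 now gives (5) whenever $C\kappa\ge2T$. Inequality (6) follows, because $\Delta_a(A)\le\Delta(\mathcal X)$ for every cell, including the root.

For (7), consider the step at $A_t$. If it is a distance step, Proposition 1 gives
$$\mathbb E[\Delta(A_{t+1})\mid A_t]\le\tfrac12\Delta(A_t)+\Delta_a(A_t).$$
If it is a projection step, then $\Delta(A_{t+1})\le\Delta(A_t)\le\sqrt c\,\Delta_a(A_t)$. In either case,
$$\mathbb E\Delta(A_{t+1})\le\tfrac12\,\mathbb E\Delta(A_t)+\sqrt c\;\mathbb E\Delta_a(A_t).$$
Put $\beta=2^{-1/T}\ge\frac34$. By Proposition 6, $\mathbb E\Delta_a(A_t)\le2\beta^t\Delta(\mathcal X)$ for $t\le r$. Induction gives $\mathbb E\Delta(A_t)\le8\sqrt c\,\beta^t\Delta(\mathcal X)$ for $t\le r$. Hence
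$$\Delta^2(\mathbf A_l)\le\Delta(\mathcal X)\,\mathbb E\Delta(A_r)\le8\sqrt c\;2^{-\lfloor l/2\rfloor/T}\Delta^2(\mathcal X).$$
For $C$ large enough, this implies (7) when $l\ge C\kappa$. For $l<C\kappa$, (7) is trivial. □

Inequalities (6) and (7) are the conclusion of Propositions 3 and 5 of [VKD09], where $\kappa=k^2$ for general data and distance splits are required.

Proposition 6 also applies when some cells fail the dimension condition. As a result, it is enough to assume low dimension at the root.

**Proposition 8.** *Suppose the whole data set has covariance dimension $(d,\epsilon)$, and all directions are top eigenvectors. Define $\kappa$ using $k=2d$. Then under either rule, for every $l$,*
$$\sum_{A\in\mathbf A_l}\mu(A)\Delta_a(A)\le\big(2^{-\lfloor l/(C\kappa)\rfloor}+\sqrt{2\epsilon}\big)\Delta_a(\mathcal X).$$

*Proof.* Let $P$ project onto the top $d$ eigenvectors of $S_0$. Then $W_t=\operatorname{tr}((I-P)S_t)$ is a nonnegative supermartingale with $W_0\le\epsilon V_0$. Let $\zeta$ be the first time at which the step is not $2d$-good. At that time,
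$$V_\zeta-W_\zeta=\operatorname{tr}(PS_\zeta)\le d\,\lambda_1(S_\zeta)<V_\zeta/2,$$
and so $V_\zeta<2W_\zeta$. With $r=\lfloor l/2\rfloor$, it follows that
$$\mathbb E\big[\sqrt{V_r}\,\mathbb 1_{\zeta<r}\big]\le\mathbb E\big[\sqrt{V_\zeta}\,\mathbb 1_{\zeta<r}\big]\le\sqrt{2\,\mathbb EW_{\min\{\zeta,r\}}}\le\sqrt{2\epsilon V_0}.$$
The remaining event is $\mathcal G_r$, which is covered by Proposition 6. □

### 4.4 ROUNDING TO WHOLE POINTS

In practice a cell with $n'$ points is sorted and divided into parts of sizes $\lfloor n'/2\rfloor$ and $\lceil n'/2\rceil$. Proposition 7 holds for such trees as well, with $\mu(A)$ the fraction of points in $A$ and with a larger constant $C$.

To see this, continue the tree until each of the $n$ points is alone, which happens at depth $\lfloor\log n\rfloor$ or $\lceil\log n\rceil$. Give each point the weight $2^{-\text{depth}}$. Every cut is now an exact median cut, if we regard a singleton as being cut into two copies of itself.

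Within any cell, the weighted and uniform distributions are within a factor of two of each other. So are their variances in every direction, since $\operatorname{Var}Z=\min_a\mathbb E(Z-a)^2$. A $k$-good direction thus becomes $4k$-good. Proposition 1 still holds with the unweighted $\Delta_a$, on taking $m$ to be the largest distance in the inner child. The proofs of Propositions 6 and 7 therefore apply to the weighted tree, with only the constants changed. Returning to uniform weights costs another constant factor. This is absorbed into $C$, because the left sides of (5)–(7) are nonincreasing in $l$.

## 5 LOWER BOUNDS

### 5.1 ARBITRARY TREES

In $\mathbb R^k$ every cell has effective rank at most $k$. The following standard entropy calculation thus shows that no binary tree, whatever its cuts, can improve on the order $\kappa=k$ in (6) or (7).

**Proposition 9.** *For all integers $k\ge1$ and $l\ge0$, there is a data set in $\mathbb R^k$ for which every partition $\mathbf A$ into at most $2^l$ cells has $\Delta_a^2(\mathbf A)\ge\frac1{10}2^{-2l/k}\Delta^2(\mathcal X)$.*

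*Proof.* Let $X$ be uniform on $\{1,\dots,N\}^k$ and let $A$ be its cell. Let $U$ be independent of both and uniform on $[0,1)^k$. A distribution on $\mathbb R^k$ of total variance $V$ has differential entropy at most $\frac k2\log(2\pi eV/k)$ [CT06]. Together with Jensen's inequality, this gives
$$k\log N-l\le H(X\mid A)=h(X+U\mid A)\le\frac k2\log\Big(2\pi e\Big(\frac{\Delta_a^2(\mathbf A)}{2k}+\frac1{12}\Big)\Big).$$
So $\Delta_a^2(\mathbf A)\ge kN^22^{-2l/k}/(\pi e)-k/6$. Since $\Delta^2(\mathcal X)\le kN^2$ and $\pi e<9$, it remains to take $N$ large. □

### 5.2 A SINGLE MEDIAN SPLIT

It is remarked in [VKD09] that heavy tails are the worst case for their one-split bound. Here is an explicit example, which shows that Proposition 7 cannot be reached by sharpening that bound. In this example and the next, all probabilities are rational, so the distributions are data sets with repeated points.

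**Proposition 10.** *For every integer $k\ge2$, there is a data set of effective rank at most $k+1$, with $\Delta^2<4\Delta_a^2$, on which the median PD split removes less than a $4/k^2$ fraction of $\Delta_a^2$.*

*Proof.* Let $X=(Y,\xi)$, where $\xi$ is uniform on $\{\pm1\}^{k^2}$. Let $Y$ be symmetric and independent of $\xi$, with $|Y|=k$ with probability $1/k$ and $|Y|=1$ otherwise.

Then $\operatorname{Var}Y>k$. So the first coordinate is the principal direction, and the effective rank is at most $k+1$. Also $\Delta^2=8k^2<8\operatorname{tr}S=4\Delta_a^2$. The split separates the two signs of $Y$. It lowers the total variance, which exceeds $k^2$, by $(\mathbb E|Y|)^2<4$. □

### 5.3 THE 2-MEANS TREE

The 2-means tree chooses, at each cell, the bipartition that minimizes $\Delta_a^2$. Even this rule does not attain $\kappa=O(k)$.

**Proposition 11.** *For arbitrarily large $k$, there are a data set and a level $l=\Omega(k\log k)$ with the following properties. Every cell of the 2-means tree down to level $l$ has effective rank at most $k$ and satisfies $\Delta^2<4\Delta_a^2$, so that no distance step is triggered. Nevertheless,*
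$$\Delta_a^2(\mathbf A_l)>\tfrac12\Delta_a^2(\mathcal X)>\tfrac18\Delta^2(\mathcal X).$$

*Proof.* Take an integer $L\ge100$ and put $d=4^L$. Let $Y$ be symmetric, with $|Y|=2^j/10$ with probability $4^{-j}$ for $j=1,\dots,L$, and $Y=0$ otherwise. Then $\operatorname{Var}Y=L/100\ge1$. For any event $E$ of probability at most $\eta$, summing two geometric series gives
$$\mathbb E[\,|Y|\mathbb 1_E]\le\frac1{10}\sum_j2^j\min\{\eta,4^{-j}\}\le\frac25\sqrt\eta. \tag{8}$$

Let $X=(Y,\xi)$, where $\xi$ is independent of $Y$ and uniform on $\{\pm1\}^{d'}$ for some $d'\ge1$. We claim that every optimal bipartition splits on a coordinate of $\xi$.

Describe a bipartition by a nonconstant random sign $f$. It lowers the total variance by $\|\operatorname{Cov}(f,X)\|^2/\operatorname{Var}f$. Put
$$\ell(\xi)=\mathbb Ef+\sum_i\mathbb E[f\xi_i]\,\xi_i,\qquad W=\sum_i(\mathbb E[f\xi_i])^2,\qquad\eta=\mathbb E(f-\ell(\xi))^2,$$
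so that $\operatorname{Var}f=W+\eta$. Let $g$ be the sign of $\ell(\xi)$, with $g=1$ when $\ell(\xi)=0$. Wherever $f\ne g$ we have $|f-\ell(\xi)|\ge1$, so $\Pr(f\ne g)\le\eta$. Since $g$ is independent of $Y$, (8) gives
$$|\operatorname{Cov}(f,Y)|=|\mathbb E[(f-g)Y]|\le\tfrac45\sqrt\eta .$$
The decrease in variance is therefore at most $(W+\frac{16}{25}\eta)/(W+\eta)$. This is less than one unless $\eta=0$, while $f=\xi_i$ achieves one. If $\eta=0$, then $f$ is a nonconstant affine function of $\xi$ with values $\pm1$, so $f=\pm\xi_i$ for some $i$. This proves the claim.

Start with $d'=d$, and take $l=d/2$. By the claim, each cell at a level $j\le l$ is a copy of the same distribution with $d'=d-j$. It has total variance $d'+L/100$ and top eigenvalue $L/100$, so its effective rank is at most $k=100d/L+1$. Its squared diameter is $4d'+d/25<8d'<4\Delta_a^2$. At level $l$ the total variance is $d/2+L/100$, which is more than half its initial value. Finally, $k\le101d/L$ and $\log k\le3L$, so $l\ge(k\log k)/606$. □

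In this example the best possible split removes only an $O(1/(k\log k))$ fraction of the variance. No choice of direction or threshold can therefore guarantee a decrease of order $1/k$ at every split, although the quartile tree achieves that rate over many levels. The comparison concerns guarantees in terms of $k$ only: on this data set a PD tree would create different cells, with different effective ranks.
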